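# What Unlocked Backpropagation Learns: Link Capacitance, Equal Margins, and Neural Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation and the wave-scattering relaxation of Pehle and Slotine have the same fixed points. We ask whether they learn the same function when the parameters move while waves are in flight, and show that they do not. A link of impedance $b$ and mean delay $\Delta$ acts as a capacitance $b\Delta$. We prove that continuous-time unlocked training shadows a natural gradient flow whose metric is set by this capacitance. We then determine its limit for $K$-class cross-entropy in smooth networks with a linear head. At high impedance, once the data are separated, and under a nondegeneracy condition, the training logits at time $\tau$ equal $\log(K\tau/b\Delta)$ times the centered labels, up to an error tending to zero. The features undergo exact neural collapse without weight decay. We prove the nondegeneracy condition for three families of nonlinear networks. The result holds for arbitrarily small positive delay, so the limits of zero delay and long training do not commute.

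## 1 Introduction

An overparameterized network can fit its data in many ways, and the training algorithm chooses among them. For homogeneous classifiers, backpropagation with gradient flow selects stationary points of the margin normalized by the size of the weights [1, 2].

Pehle and Slotine [3] remove the forward–backward lock by letting layers exchange waves over passive links. The fixed points of their scheme are exactly those of backpropagation. This leaves open which solution is selected. It is tempting to expect no difference in classification, since learning slows down indefinitely and the waves have ever more time to settle.

A transmission line, however, holds charge even at rest. Raising its voltage takes the same total charge whether it is done quickly or slowly. In an unlocked network the voltages are activations and the currents are gradients. Every lasting change of an activation therefore diverts a fixed amount of accumulated gradient from the weights.

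Following this observation through gives three contributions:

1. **Reduction for all time.** Unlocked training shadows a natural gradient flow that penalizes the motion of activations (Theorem 1). The estimate needs no convexity and remains valid while the weights diverge.
2. **An explicit limit.** Under a nondegeneracy condition, all training margins become equal and the last hidden layer collapses (Theorem 2). The limiting logits do not depend on the inputs, the architecture, or the initialization. Proposition 3 verifies the condition for three families of networks.
3. **The origin of the bias.** The conserved balance between adjacent layers acquires a term equal to the stored wave energy (Proposition 5). No symmetric passive link with a true delay has zero capacitance (Proposition 6).

## 2 Unlocked Training as Natural Gradient Flow

This section defines the coupled dynamics of waves and parameters and reduces it to a flow on the parameters alone.

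### 2.1 Links, junctions, and parameter ports

Consider a chain $x_{k+1}=f_k(x_k;\theta_k)$, $k=0,\dots,N-1$, acting on a fixed batch $X$ with $m$ columns. Each $f_k$ is $C^2$, with derivatives of at most polynomial growth. We write $\mathbf x(\theta)=(\mathbf x_0,\dots,\mathbf x_N)$ for the forward pass, $T=D\mathbf x$ for its derivative, and $|\cdot|$ for the Euclidean or Frobenius norm.

The labels $y_i$ take all values in $\{1,\dots,K\}$, with $K\ge2$. Softmax ignores a common shift, so we take the logits $Z=\mathbf x_N$ in the space $\mathcal Z$ of $K\times m$ matrices with zero column sums. Let $\ell(Z)$ be the summed cross-entropy and $L(\theta)=\ell(\mathbf x_N(\theta))$.

Link $k\in\{0,\dots,N\}$ stores the waves $w_{\pm,k}=(bx_k\pm\lambda_k)/\sqrt{2b}$. The junction at its left end receives $w_{-,k}$ and emits $\hat w_{+,k}$. The junction at its right end receives $w_{+,k}$ and emits $\hat w_{-,k}$. Inverting the wave transform at the two ends gives pairs $(x_k^{\mathsf L},\lambda_k^{\mathsf L})$ and $(x_k^{\mathsf R},\lambda_k^{\mathsf R})$. The emitted waves are determined by

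$$
x_0^{\mathsf L}=X,\qquad x_{k+1}^{\mathsf L}=f_k(x_k^{\mathsf R};\theta_k),\qquad \lambda_k^{\mathsf R}=D_xf_k^\top\lambda_{k+1}^{\mathsf L},\qquad \lambda_N^{\mathsf R}=\nabla\ell(x_N^{\mathsf R}). \tag{1}
$$

Derivatives of $f_k$ are evaluated at $(x_k^{\mathsf R};\theta_k)$. At nonlinear junctions we use the solution with small costates, constructed in Appendix A. Waves and parameters evolve together:

$$
\boxed{\;\Delta\,\dot w_{\pm,k}=\hat w_{\pm,k}-w_{\pm,k},\qquad \dot\theta_k=-D_\theta f_k^\top\lambda_{k+1}^{\mathsf L}.\;} \tag{2}
$$

Dots denote derivatives in optimization time $\tau$. We start from $\theta=\theta^0$, $x=\mathbf x(\theta^0)$, $\lambda=0$.

The first equation is the relaxed write of [3, Algorithm 1], with one scattering step per update, as the step size $\eta$ and relaxation $\omega$ tend to zero with $\eta/\omega=\Delta$. The second is the reflectionless parameter port of [3, Principle 4.1], attached to its own junction as in [3, Appendix H].

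### 2.2 Capacitance and the reduced flow

Equation (2) implies

$$
\lambda_k^{\mathsf L}-\lambda_k^{\mathsf R}=C\,\dot x_k,\qquad C:=b\Delta .
$$

Each link thus adds a charging current to the gradient passing through it. This suggests the *reduced flow*

$$
\dot\vartheta=-\Gamma(\vartheta)^{-1}\nabla L(\vartheta),\qquad \Gamma=I+C\,T^\top T . \tag{3}
$$

At $C=0$ this is ordinary gradient flow. Put $|\xi|_\Gamma^2=\xi^\top\Gamma\xi$, $\rho=1-e^{-L}$, and $\sigma=\rho/b$.

**Theorem 1 (Reduction).** *For each $\bar C$ there is a weight $P_*(\vartheta)=c(1+|\vartheta|)^n$ with the following property. Let $b>0$ and $0<C\le\bar C$, and suppose $P_*\sigma<1$ at $\theta^0$. Then there is a $C^1$ curve $\vartheta(\tau)$ starting at $\theta^0$ such that, for as long as $P_*\sigma<1$ along it, the solution of (1)–(2) exists and*

$$
|\theta-\vartheta|+|x-\mathbf x(\vartheta)|\le\sigma^{1/2},\qquad \dot\vartheta=-\Gamma^{-1}\nabla L+\rho\,r,\qquad |r|_\Gamma\le\sigma^{1/4}. \tag{4}
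$$

*Here $\Gamma,L,\rho,\sigma$ are evaluated at $\vartheta$.*

The proof is in Appendix A. Reflections may strengthen as the weights grow, but they slow the waves only polynomially, whereas the loss will fall exponentially. By Grönwall's inequality, (4) also shows that $\theta$ converges to gradient flow on each bounded time interval as $b\to\infty$ and $C\to0$.

## 3 The Late Phase: Equal Margins and Neural Collapse

We now state the limit, verify its hypothesis for concrete architectures, and compare it with backpropagation.

### 3.1 The limit

We assume from now on that $N\ge3$ and that the network has the following head. The last two layers are linear,

$$
H=\mathbf x_{N-1}=V\mathbf x_{N-2},\qquad Z=WH,
$$

where $W$ has zero column sums. The preceding layer has a trainable scale: $f_{N-3}(x;a\theta)=a^pf_{N-3}(x;\theta)$ for some $p\ge1$ and all $a>0$. An affine layer or a learned gain qualifies. Earlier layers are arbitrary.

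A parameter direction $\xi$ induces changes $\delta x=T\xi$ and $\delta Z=\delta x_N$. We say that the logits *remain steerable* if there is a constant $M$ such that, at $\theta(\tau)$ for all large $\tau$, every $\delta Z\in\mathcal Z$ is induced by some $\xi$ with

$$
|\xi|+\sum_{k<N}|\delta x_k|\le M|\delta Z| .
$$

For example, this holds if $H^\top H$ stays uniformly positive definite, since one can then vary $W$ alone.

Let $Y\in\mathcal Z$ be the centered label matrix, with columns $e_{y_i}-\mathbf 1/K$.

**Theorem 2 (What unlocked training learns).** *Suppose that, for some $C_*\ge0$, the reduced flow with $C=C_*$ started at $\theta^0$ reaches $L<\log2$. Then there is $\epsilon>0$ such that, whenever $b\ge1/\epsilon$, $C>0$ and $|C-C_*|\le\epsilon$, the solution of (1)–(2) exists for all time, with $L(\theta)=\Theta(1/\tau)$ and $|\theta|=o(\log\tau)$. If the logits remain steerable, then as $\tau\to\infty$:*

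1. *All margins become equal:*
$$
\boxed{\;Z=\log\!\Big(\frac{K\tau}{C}\Big)\,Y+o(1).\;}
$$
2. *Columns of $H$ from the same class stay a bounded distance apart, and*
$$
\frac{H^\top H}{\log\tau}\to C^{-1/2}(Y^\top Y)^{1/2},\qquad \frac{WW^\top}{\log\tau}\to C^{1/2}(YY^\top)^{1/2}.
$$
3. *For $k\le N-2$, both $\theta_k$ and $\mathbf x_k$ are $o(\sqrt{\log\tau})$.*

For $C_*=0$, the first hypothesis is the usual assumption that backpropagation separates the data [1, 2]. The conclusion then holds for every sufficiently small positive delay.

For balanced classes, $YY^\top=(m/K)(I-\mathbf 1\mathbf 1^\top/K)$, and items 1 and 2 are neural collapse [4]. After normalization, each class shrinks to a point, these points form a regular simplex, and the rows of $W$ align with them. For unbalanced classes, the limit is the simplex-encoded-labels geometry of [5].

The proof, in Appendix B, uses two Lyapunov functions. The first is the margin normalized by $(|W|^2+C|Z|^2)^{1/2}$. It shows that almost all motion takes place in the logits. The second resolves the smaller motion that remains, and shows that it concentrates in $W$ and $H$.

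### 3.2 Architectures that remain steerable

**Proposition 3.** *In each of the following cases, the logits in Theorem 2 remain steerable, after decreasing $\epsilon$ if necessary.*

*(a) $K$ is arbitrary. The last $j\ge3$ layers are linear, $x_{k+1}=W_kx_k$, and all of them except the readout are square. Each consecutive pair of them initially satisfies $W_{k-1}W_{k-1}^\top\succ W_k^\top W_k$. Their input satisfies $\mathbf x_{N-j}^\top\mathbf x_{N-j}\succeq cI$ for some $c>0$ and all $\theta$. In this case the separation hypothesis also holds, for every $C_*\ge0$.*

*(b) $K=2$ and $X$ has independent columns. Every layer is $x\mapsto W_kx$ or $x\mapsto\max(W_kx,0)^p$ with $p>2$. The widths are arbitrary.*

*(c) $K\le3$ and $X$ has independent columns. A linear first layer is followed by any number of layers whose input Jacobians are uniformly bounded with uniformly bounded inverses, and then by three linear layers.*

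Case (a) makes no assumption about the trajectory. It covers deep linear networks on independent inputs. It also covers any smooth trainable backbone whose output is concatenated with fixed, linearly independent features of the samples. Case (c) covers the orthogonal residual $\tanh$ layers of [3, Appendix I] with blend below $1/2$. The proof is in Appendix C.

### 3.3 Comparison with backpropagation

**Corollary 4 (The limits do not commute).** *There are a dataset, a network, an initialization and a test input with the following property. For all large $b$ and all small $b\Delta>0$, unlocked training and gradient flow eventually assign opposite labels to the test input.*

*Proof.* Put $(1,0,0)$ and $(2,1,0)$ in class 1, and $(0,0,1)$ in class 2. Take a three-layer linear network initialized as in Proposition 3(a). With two centered logits, this is a scalar-output network with logistic loss on inputs scaled by $\sqrt2$.

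Ji and Telgarsky [2, Section 4.2] prove that, once the loss of such a network is below $\log2$, its end-to-end predictor under gradient flow converges in direction to the maximum-margin predictor. Here that predictor is $(1,0,-1)$. By Theorem 2, the unlocked predictor converges in direction to the one with equal margins, which is $(1,-1,-1)$. The two have opposite signs at $(1,2,0)$. ∎

## 4 Physical interpretation

### 4.1 Imbalance is stored wave energy

Gradient flow conserves $W_k^\top W_k-W_{k-1}W_{k-1}^\top$ across adjacent linear layers [6]. The corresponding law for waves is exact at every impedance and delay.

**Proposition 5 (Balance law).** *If link $k$ joins two linear layers, then along (1)–(2),*

$$
\frac{d}{d\tau}\Big(W_k^\top W_k-W_{k-1}W_{k-1}^\top-C\,x_kx_k^\top-\frac\Delta b\lambda_k\lambda_k^\top\Big)=\Delta^2\sum_\pm\dot w_{\pm,k}\dot w_{\pm,k}^\top .
$$

*If the link is instead a lossless delay, $w_{\pm,k}(\tau)=\hat w_{\pm,k}(\tau-\Delta)$, then the following matrix is constant:*

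$$
W_k^\top W_k-W_{k-1}W_{k-1}^\top-\int_{\tau-\Delta}^{\tau}\sum_\pm\hat w_{\pm,k}\hat w_{\pm,k}^\top .
$$

*Proof.* By (1) and (2), $\dot W_{k-1}W_{k-1}^\top=-\lambda_k^{\mathsf L}x_k^{\mathsf L\top}$ and $W_k^\top\dot W_k=-\lambda_k^{\mathsf R}x_k^{\mathsf R\top}$. Since $\lambda x^\top+x\lambda^\top=w_+w_+^\top-w_-w_-^\top$, the derivative of $W_k^\top W_k-W_{k-1}W_{k-1}^\top$ is $\sum_\pm(\hat w_\pm\hat w_\pm^\top-w_\pm w_\pm^\top)$. Substitute either link law. ∎

A layer must therefore balance both the weights and the activations below it. At the readout the activations dominate, and $W^\top W\approx C\,HH^\top$. This is the relation that models of neural collapse obtain by treating features as free parameters [5, 7].

### 4.2 Passivity and delay force a capacitance

Consider any symmetric scalar link, with reflection $S_{11}(z)$ and transmission $S_{21}(z)$. Assume both are holomorphic for $\operatorname{Re}z>0$ and near $0$, and real for real $z$. Put $S=S_{11}+S_{21}$. Driven equally at both ends, the link has admittance $2b(1-S)/(1+S)$. If $S(0)=1$, its capacitance is therefore $-bS'(0)$.

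**Proposition 6.** *Suppose the link is passive, $|S_{11}\pm S_{21}|\le1$ for $\operatorname{Re}z>0$, and transparent at rest, $S_{11}(0)=0$ and $S_{21}(0)=1$. If $|S_{21}(z)|\le e^{-\Delta z}$ for some $\Delta>0$ and all $z>0$, then its capacitance is strictly positive.*

*Proof.* The function $1-\operatorname{Re}S$ is nonnegative and harmonic in the half-plane. Unless it vanishes identically, Harnack's inequality gives $1-S(z)\ge cz$ for $0<z\le1$ and some $c>0$, as required. Otherwise $S\equiv1$, so $|1-2S_{21}|\le1$ and $\operatorname{Re}S_{21}$ is positive and harmonic. Harnack's inequality then gives $S_{21}(z)\ge c/z$ for $z\ge1$, contradicting the delay. ∎

## 5 Related Work

**Wave variables and local learning.** The scattering model and its energy identity are due to Pehle and Slotine [3]. Their stability criterion for concurrent adaptation uses fixed contraction and sensitivity constants, and does not address which solution is reached. That a wave link behaves at low frequency like an added inertia $b\Delta$ is known in teleoperation [8], and Proposition 6 is an elementary fact about positive-real functions. Seely and Gould [9] study a related primal–dual relaxation and its agreement with backpropagation. McGinnis, Kline and Mori [10] prove a conservation law for other physical learning rules.

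**Implicit bias.** The smoothed margin and its monotonicity argument come from Lyu and Li [1]. Normalizing it by only the fastest-growing variables resembles the treatment of quasi-homogeneous networks by Kunin et al. [11], who also connect it to collapse.

**Natural gradients and equal margins.** Penalizing motion in function space was proposed as an optimizer in [12]. The closest precedent for item 1 of Theorem 2 is by Kerekes, Mészáros and Huszár [13]. They show that binary logits align with the labels under undamped Fisher natural gradient flow with a full-rank Jacobian. There the logits obey a closed equation, which is not so for (2) or (3). Batch normalization also equalizes margins in linear models [14].

**Neural collapse.** Unregularized cross-entropy has been analyzed mainly with unconstrained features [5, 7, 15]. Even in that model, depth can make collapse suboptimal for the margin problem of gradient flow [16]. For end-to-end training, Jacot et al. [17] obtain approximate collapse with square loss, weight decay and a linear head. We follow their strategy of combining interpolation with balance. Min, Zhu and Vidal [18] obtain directional collapse for two-layer ReLU networks on orthogonally separable data. Theorem 2 concerns a different training rule, and gives exact collapse at any depth and class proportions, with no orthogonality assumption and no regularizer.

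## 6 Discussion

Agreement of fixed points does not make an unlocked algorithm interchangeable with backpropagation. The charging current decays together with the gradient, so slow learning never makes it negligible. Impedance, introduced to control reflections, also changes the model that is learned.

Theorem 2 gives signatures that an implementation could measure. The loss of every training sample is asymptotic to $(1-1/K)\,b\Delta/\tau$. The readout grows like $\sqrt{\log\tau}$ at every depth and outgrows all other layers. Under gradient flow on a homogeneous network of degree $N$, the parameter norm instead grows like $(\log\tau)^{1/N}$ [1].

## 7 Limitations

Theorems 1 and 2 concern continuous time, a fixed batch, relaxed links, and $C^2$ layers, which excludes the plain ReLU. Theorem 2 also needs large impedance. For lossless links we prove only the results of Section 4.

Each parameter port here reads the costate at its own junction. The pseudocode of [3, Algorithm 1] instead reconstructs it from the stored waves. The two readings agree at equilibrium but differ by part of the charging current, and our limit theorem does not cover the second.

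Outside Proposition 3, steerability is an assumption. Some such assumption is necessary, since a head of width below $K-1$ cannot output a nonzero multiple of $Y$. Finally, we give no bound on when the limit sets in, and expect this time to be very long for small $C$.

## Appendix A. Reduction of the wave dynamics

### A.1 The smoothed margin

Let $q_{ic}(Z)=Z_{y_i,i}-Z_{c,i}$, and define $u(Z)$ by

$$
e^{-u}=e^{\ell}-1=\sum_{a\in\{1,\dots,K\}^m,\ a\ne y}\exp\Big(-\sum_iq_{i,a_i}\Big). \tag{5}
$$

This is a finite sum of exponentials of linear forms, so $\nabla u$ and $\nabla^2u$ are bounded. The difference $\langle\nabla u,Z\rangle-u$ is the entropy of the normalized summands, and $q_{ic}(Y)=1$ for $c\neq y_i$. Hence

$$
u\le\min_{i,\,c\ne y_i}q_{ic},\qquad u\le\langle\nabla u,Z\rangle\le u+m\log K,\qquad \langle\nabla u,Y\rangle\ge1. \tag{6}
$$

Also $\nabla\ell=-\rho\nabla u$ with $\rho=1/(1+e^u)$. Thus $\log\rho$ is Lipschitz in $Z$, and $\nabla\ell$ and $\nabla^2\ell$ are $O(\rho)$.

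### A.2 Proof of Theorem 1

The letter $P$ denotes a bound $c(1+|\vartheta|)^n\ge1$ that may increase from line to line. Its constants depend only on the network, the data, and $\bar C$.

**Coordinates.** Put $\zeta=\lambda/b$ and write

$$
x=\mathbf x(\vartheta)+v,\qquad \theta=\vartheta-C\,T(\vartheta)^\top v,\qquad d^2=|v|^2+C|T^\top v|^2+|\zeta|^2 .
$$

Let $h=d+\sigma$. We work in a region $Ph<1$. Differentiation gives

$$
\dot\theta+CT^\top\dot x=\big(\Gamma-C\langle v,D^2\mathbf x\rangle\big)\dot\vartheta . \tag{7}
$$

Since $\Gamma\succeq I$, the map $(\vartheta,v)\mapsto(\theta,x)$ is a local $C^1$ diffeomorphism in this region. We lift the dynamics through it, starting at $\vartheta=\theta^0$ and $d=0$.

Set $A=\Delta\dot x$, $B=\Delta\dot\zeta$, and $v^{\mathsf L,\mathsf R}=x^{\mathsf L,\mathsf R}-\mathbf x(\vartheta)$. The link law in (2) reads

$$
v^{\mathsf L}=v+\tfrac{A+B}2,\quad \zeta^{\mathsf L}=\zeta+\tfrac{A+B}2,\quad v^{\mathsf R}=v+\tfrac{A-B}2,\quad \zeta^{\mathsf R}=\zeta-\tfrac{A-B}2 . \tag{8}
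$$

**Junctions.** Let $J_k$ and $F_k$ be the derivatives of $f_k$ in $x$ and $\theta$ at $(\mathbf x_k(\vartheta);\vartheta_k)$. By (8),

$$
x_k^{\mathsf R}=x_k+\zeta_k-\zeta_k^{\mathsf R},\qquad x_{k+1}^{\mathsf L}=x_{k+1}-\zeta_{k+1}+\zeta_{k+1}^{\mathsf L}.
$$

So (1) at layer $k$ is an equation for $(\zeta_{k+1}^{\mathsf L},\zeta_k^{\mathsf R})$. Its residual at zero is at most $Pd$. On a ball of radius $1/P$, its derivative is within $1/2$ of

$$
\begin{pmatrix}I&J_k\\-J_k^\top&I\end{pmatrix}.
$$

This matrix is the identity plus a skew matrix, so its inverse has norm at most one. The contraction principle gives a unique solution in the ball. It has size at most $Pd$ and is $C^1$ in the state.

The input equation is explicit. The terminal equation is a contraction, because $\nabla\ell/b$ and $\nabla^2\ell/b$ are $O(\sigma)$ within unit distance of $\mathbf x_N(\vartheta)$. Thus every quantity in (8) is at most $Ph$. Up to errors $O(Ph^2)$, Taylor expansion gives

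$$
\begin{gathered}
v_0^{\mathsf L}=0,\qquad v_{k+1}^{\mathsf L}=J_kv_k^{\mathsf R}+F_k(\theta_k-\vartheta_k),\\
\zeta_k^{\mathsf R}=J_k^\top\zeta_{k+1}^{\mathsf L},\qquad \zeta_N^{\mathsf R}=\nabla\ell(\mathbf x_N)/b,\qquad \dot\theta_k/b=-F_k^\top\zeta_{k+1}^{\mathsf L}.
\end{gathered} \tag{9}
$$

**Tangential motion.** Solve the backward recursion in (9), using $\zeta^{\mathsf L}=\zeta^{\mathsf R}+A$. This gives

$$
\dot\theta+CT^\top\dot x=-\nabla L+O(bPh^2).
$$

Since $|\nabla L|\le bP\sigma$, equation (7) yields

$$
\dot\vartheta=-\Gamma^{-1}\nabla L+O(bPh^2). \tag{10}
$$

**Normal motion.** We have $Cd^2=|\theta-\vartheta|^2+C|v|^2+C|\zeta|^2$. On differentiating, the terms containing $\dot\vartheta$ cancel, because $\theta-\vartheta+CT^\top v=0$. Hence

$$
\frac\Delta2\frac{d}{d\tau}d^2=\langle\theta-\vartheta,\dot\theta/b\rangle+\langle v,A\rangle+\langle\zeta,B\rangle .
$$

By (8),

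$$
\langle\zeta^{\mathsf L},v^{\mathsf L}\rangle-\langle\zeta^{\mathsf R},v^{\mathsf R}\rangle=\langle v,A\rangle+\langle\zeta,B\rangle+\tfrac12(|A|^2+|B|^2).
$$

By (9), the left side telescopes to $-\langle\theta-\vartheta,\dot\theta/b\rangle-\langle\zeta_N^{\mathsf R},v_N^{\mathsf R}\rangle+O(Ph^3)$. Therefore

$$
\Delta\frac{d}{d\tau}d^2\le-|A|^2-|B|^2+P(\sigma h+h^3). \tag{11}
$$

The dissipation in (11) controls $d$. The backward recursion and (8) give $|\zeta|\le P(|A|+|B|+\sigma+h^2)$. The forward recursion, with $v^{\mathsf R}=v^{\mathsf L}-B$, gives $v^{\mathsf L}=T(\theta-\vartheta)+O(P|B|+Ph^2)$. Consequently

$$
|v|\le|(I+CTT^\top)v|\le P(|A|+|B|+h^2).
$$

Shrinking the region to absorb $Ph^2$, we get $d\le P(|A|+|B|+\sigma)$. Insert this in (11), apply Young's inequality, and shrink the region again:

$$
\Delta\frac{d}{d\tau}d^2\le-d^2/P+P\sigma^2. \tag{12}
$$

**Invariance.** While $d\le\sigma^{3/4}$, equation (10) gives $|\dot\vartheta|\le bP\sigma$. Since $\log\rho$ is Lipschitz in $Z$ and $b\Delta\le\bar C$, it follows that $\Delta|\frac{d}{d\tau}\sigma^{3/2}|\le P\sigma^{5/2}$. On the boundary $d^2=\sigma^{3/2}$, inequality (12) now gives

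$$
\Delta\frac{d}{d\tau}(d^2-\sigma^{3/2})\le-\sigma^{3/2}/P+P\sigma^2 .
$$

Choose $P_*$ so that $P_*\sigma\le1$ forces $P\sigma^{1/4}\le1/4$ for each of the finitely many bounds $P$ used. The right side is then negative, so $d\le\sigma^{3/4}$ persists. The solution stays inside the region, and $|\dot\vartheta|\le b$ excludes blowup. Finally, $Pd\le\sigma^{1/2}$, and the error in (10) divided by $\rho=b\sigma$ is at most $Ph^2/\sigma\le\sigma^{1/4}$. This proves (4). ∎

## Appendix B. Proof of Theorem 2

Until the last step, all quantities are evaluated at $\vartheta$. Write

$$
\|\xi\|^2=|\xi|^2+C\sum_{k<N}|\delta x_k|^2,\qquad\text{so that}\qquad |\xi|_\Gamma^2=\|\xi\|^2+C|\delta Z|^2 .
$$

Let $(\cdot,\cdot)$ be the inner product of $\|\cdot\|$. Put

$$
U=u(Z),\quad G=\Gamma^{-1}\nabla U,\quad g=|G|_\Gamma,\quad \nu=\langle\nabla u,Z\rangle,\quad R^2=|W|^2+C|Z|^2,\quad \gamma=U/R .
$$

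Let $\xi_1,\xi_2,\xi_3$ be the directions that change one layer only, by $\delta W=W$, $\delta V=V$ and $\delta\vartheta_{N-3}=\vartheta_{N-3}/p$ respectively. Each induces $\delta Z=Z$.

### B.1 Global existence

Apply Theorem 1 with $\bar C=C_*+1$. The reduced flow with $C=C_*$ has $U>0$ at some time $\tau_0$. By (4) and Grönwall's inequality, $\vartheta$ converges to that flow uniformly on $[0,\tau_0]$ as $\epsilon\to0$, and $P_*\sigma=O(1/b)$ there. So at $\tau_0$,

$$
U\ge U_0>0,\qquad \gamma\ge2\gamma_0>0,\qquad |\vartheta|\le M_0,
$$

with constants independent of $b$ and $C$.

Change time by $dt=\rho\,d\tau$, with $t(\tau_0)=1$, and write primes for $d/dt$. Then

$$
\vartheta'=G+r,\qquad |r|_\Gamma\le b^{-1/4}e^{-U/4}.
$$

Consider the maximal interval on which $\gamma>\gamma_0$ and $P_*\sigma<1$. Since $|\xi_1|_\Gamma=R$ and $\langle G,\xi_1\rangle_\Gamma=\nu\ge U$, we have $g\ge\nu/R\ge\gamma$. For large $b$, therefore,

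$$
U'\ge g^2-g|r|_\Gamma\ge\tfrac12\gamma_0g\ge\tfrac12\gamma_0^2,\qquad |\vartheta'|_\Gamma\le\tfrac32g\le3U'/\gamma_0 . \tag{13}
$$

Also $RR'=\langle\vartheta',\xi_1\rangle_\Gamma\le\nu+R|r|_\Gamma$. Using $\nu\ge U$ and $1/R\le g/U$, we obtain

$$
(\log\gamma)'\ge\frac{g^2-\nu^2/R^2}{U}-\frac{2g|r|_\Gamma}{U}. \tag{14}
$$

The first term is nonnegative. By (13), the integral of the second is at most $16b^{-1/4}/(\gamma_0U_0)$. Thus $\gamma\ge\frac32\gamma_0$ for large $b$. Moreover, $|\vartheta|\le M_0+3U/\gamma_0$ and $\sigma\le e^{-U}/b$, so $P_*\sigma\le1/2$ for large $b$. Neither condition can fail, and the solution is global.

Now fix $b$ and $C>0$. Then $g\le\sup|\nabla u|/\sqrt C$, so $U'\asymp1$ and $|\vartheta'|_\Gamma=O(1)$. From $d\tau=(1+e^U)\,dt$ we get $t\to\infty$ and $\tau\asymp e^U$. Hence $L\asymp1/\tau$. All parameters and activations are $O(t)$. By (6), $|Z|\gtrsim U$, so $U$, $\nu$ and $R$ are all of order $t$. In particular $\gamma$ is bounded, and (14) gives

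$$
\int_1^\infty\big(g^2-\nu^2/R^2\big)\frac{dt}t<\infty . \tag{15}
$$

### B.2 Balance laws

Write $\doteq$ for equality up to $O(e^{-ct})$ with some $c>0$. Put $\mu=\nabla u-CZ'$. For every direction $\xi$,

$$
(\vartheta',\xi)=\langle\mu,\delta Z\rangle+\langle r,\xi\rangle_\Gamma . \tag{16}
$$

At a link $k$ between linear layers, let

$$
\Lambda_k=W_{k-1}W_{k-1}^\top+C\mathbf x_k\mathbf x_k^\top-W_k^\top W_k .
$$

Test (16) with $\delta W_{k-1}=QW_{k-1}$ and $\delta W_k=-W_kQ$, where $Q$ is symmetric. Only $\mathbf x_k$ changes among the activations, and the left side is $\frac12\operatorname{tr}(Q\Lambda_k')$. Hence

$$
|\Lambda_k'|\le2|r|_\Gamma\big(|\vartheta|^2+C|\mathbf x|^2\big)^{1/2}.
$$

By (13), the square root is $O(1+U)$ and $dt\le2\,dU/\gamma_0^2$, uniformly in $b$ and $C$. The same test applies on $[0,\tau_0]$, where all quantities are bounded. Thus, uniformly in $C$,

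$$
\sup_{\tau\ge0}|\Lambda_k(\tau)-\Lambda_k(0)|=O(b^{-1/4}). \tag{17}
$$

Take the trace of $\Lambda_{N-1}$, and also test (16) with $\xi_2-\xi_3$. This gives

$$
|W|^2=|V|^2+C|H|^2+O(1),\qquad |V|^2=|\vartheta_{N-3}|^2/p+C|\mathbf x_{N-2}|^2+O(1). \tag{18}
$$

Define $\xi_*=\frac12\xi_1+\frac14\xi_2+\frac14\xi_3$, which also induces $\delta Z=Z$. By (18) and $p\ge1$,

$$
\begin{aligned}
\|\xi_*\|^2&=\tfrac14\big(|W|^2+C|H|^2\big)+\tfrac1{16}\big(|V|^2+|\vartheta_{N-3}|^2/p^2+C|\mathbf x_{N-2}|^2\big)\\
&\le\tfrac12|W|^2-\tfrac18|V|^2+O(1).
\end{aligned} \tag{19}
$$

### B.3 The hidden layers move sublinearly

Let $\kappa=\nu/R^2\asymp1/t$. By (19), $|\xi_*|_\Gamma^2\le R^2-\frac12|W|^2+O(1)$. Therefore

$$
|G-\kappa\xi_*|_\Gamma^2\le g^2-\nu^2/R^2-\tfrac12\kappa^2|W|^2+O(t^{-2}).
$$

Using (19) again,

$$
\|G\|^2\le2|G-\kappa\xi_*|_\Gamma^2+2\kappa^2\|\xi_*\|^2\le2(g^2-\nu^2/R^2)+O(t^{-2}).
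$$

By (15), $\int_1^\infty\|\vartheta'\|^2dt/t<\infty$. Cauchy–Schwarz on the tails gives $\int_1^t\|\vartheta'\|=o(t)$, and hence $|\vartheta|=o(t)$.

Assume steerability from now on. It transfers between $\theta$ and $\vartheta$, because $T(\theta)-T(\vartheta)\to0$ by (4), and a bounded right inverse survives small perturbations. Testing (16) with a direction that induces $\delta Z=\mu$ gives, for some constant $M'$,

$$
|\mu|\le M'\|\vartheta'\|+O(e^{-ct}). \tag{20}
$$

Write $Z=sY+E$ with $E\perp Y$. Since $\langle Y,Z\rangle=\frac1K\sum_{i,c}q_{ic}$ and $|Y|^2=m(K-1)/K$, the number $s$ is the mean of the $m(K-1)$ margins. In particular $s\asymp t$. On $Y^\perp$ define

$$
\phi(E)=\log\Big(\frac1{m(K-1)}\sum_{i,\,c\ne y_i}e^{-q_{ic}(E)}\Big).
$$

The margins identify $Y^\perp$ with the vectors of mean zero. So $\phi$ is Lipschitz, has positive definite Hessian, attains its minimum $0$ at $E=0$, and satisfies $|E|\lesssim1+\phi$.

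In (5), labelings with at least two errors have relative weight $O(e^{-U})$. Hence

$$
U\doteq s-\phi-\log\big(m(K-1)\big),\qquad \nabla u\doteq Y/|Y|^2-\nabla\phi .
$$

Put $\beta=1/(C|Y|^2)$ and $\chi=\langle\mu,Y\rangle$, and let $\mu^\perp$ be the projection of $\mu$ on $Y^\perp$. The definition of $\mu$ becomes

$$
s'\doteq\beta(1-\chi),\qquad CE'\doteq-\nabla\phi-\mu^\perp . \tag{21}
$$

Since $\langle\nabla\phi,E\rangle\ge0$, equations (20) and (21) give $|E|\lesssim1+\int_1^t\|\vartheta'\|=o(t)$.

### B.4 The second Lyapunov function

Set

$$
\alpha=\beta/s\asymp1/t,\qquad \Psi=1+\phi+\tfrac\alpha2|W|^2 .
$$

Section B.3 shows that $\Psi=o(t)$. We now prove that $\Psi$ is bounded.

Test (16) with $\vartheta'$ and use (21). Then test it with $\xi_1$ and with $\xi_*$. The results are

$$
\|\vartheta'\|^2\doteq\beta\chi-\beta\chi^2-\phi'-C|E'|^2,\qquad \langle W,W'\rangle\doteq(\vartheta',\xi_*)\doteq s\chi+\langle\mu,E\rangle . \tag{22}
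$$

The second relation gives $\beta\chi\doteq\alpha(\vartheta',\xi_*)-\alpha\langle\mu,E\rangle$. Also $\alpha'\doteq-\alpha^2(1-\chi)$. Substituting and completing the square,

$$
\begin{aligned}
\Psi'\doteq{}&-\|\vartheta'-\alpha\xi_*\|^2-C|E'|^2-\alpha^2\big(\tfrac12|W|^2-\|\xi_*\|^2\big)\\
&+\big(\tfrac12\alpha^2\chi|W|^2-\beta\chi^2\big)-\alpha\langle\mu,E\rangle .
\end{aligned}
$$

We bound the last three terms in turn.

- By (19), the first is at most $-\frac18\alpha^2|V|^2+O(t^{-2})$.
- Maximizing over $\chi$ bounds the second by $\alpha^4|W|^4/(16\beta)=O(\Psi^2/t^2)$.
- For the third, use (20), $|E|\lesssim\Psi$ and $\|\xi_*\|\lesssim\sqrt{t\Psi}$. Young's inequality gives
$$
\alpha|\mu||E|\le\tfrac12\|\vartheta'-\alpha\xi_*\|^2+O(\Psi^2/t^2)+O\big((\Psi/t)^{3/2}\big).
$$

Since $1\le\Psi=O(t)$, there is a constant $c_0$ with

$$
\Psi'+\tfrac12\|\vartheta'-\alpha\xi_*\|^2+\tfrac18\alpha^2|V|^2\le c_0(\Psi/t)^{3/2}. \tag{23}
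$$

Integration gives $\Psi(t)^{-1/2}\ge\Psi(t_1)^{-1/2}-c_0t_1^{-1/2}$ for $t\ge t_1$. The right side is positive for large $t_1$, because $\Psi=o(t)$. So $\Psi$ is bounded. Integrating (23) once more,

$$
|E|=O(1),\qquad |W|^2=O(t),\qquad \|\vartheta'-\alpha\xi_*\|\in L^2,\qquad \alpha|V|\in L^2, \tag{24}
$$

where $L^2=L^2([1,\infty),dt)$.

### B.5 Identifying the limit

**Logits.** By (20) and (24), $|\mu|^2$ is bounded by an integrable function plus $O(1/t)$. The function $\phi$ is strongly convex on the bounded set visited by $E$. So (21) gives

$$
(|E|^2)'\le-c|E|^2+O(|\mu|^2)+O(e^{-ct}),
$$

and $E\to0$. By (22) and (24), $s\chi=O(\sqrt t)$, so $s'\to\beta$. Therefore

$$
\frac{d\tau}{ds}=\frac{1+e^U}{s'}\sim\frac{e^s}{\beta m(K-1)}=\frac CKe^s .
$$

Thus $s=\log(K\tau/C)+o(1)$, which is item 1.

**Earlier layers.** For $k\le N-2$, the changes that $\xi_*$ induces in $\vartheta_k$ and $\mathbf x_k$ are $O(1+|V|)$, by (18). By (24), $\vartheta_k'$ and $\mathbf x_k'$ lie in $L^2$. A function with derivative in $L^2$ is $o(\sqrt t)$, which is item 3.

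**Features.** By (18) and (24), $(W,H)/\sqrt s$ is bounded. By (17) and $|V|^2=o(s)$, each limit point $(\tilde W,\tilde H)$ satisfies

$$
\tilde W^\top\tilde W=C\tilde H\tilde H^\top,\qquad \tilde W\tilde H=Y .
$$

It follows that $C(\tilde H^\top\tilde H)^2=Y^\top Y$ and $(\tilde W\tilde W^\top)^2=CYY^\top$. Positive semidefinite square roots are unique, which gives both limits in item 2.

If $y_i=y_j$, put $a=H(e_i-e_j)/\sqrt2$. Then $HH^\top\succeq aa^\top$, so (17) gives $|Wa|^2\ge C|a|^4-O(|a|^2)$. But $Wa=E(e_i-e_j)/\sqrt2\to0$, so $a$ is bounded.

Finally, (4) shows that $\theta-\vartheta$ and $\mathbf x(\theta)-\mathbf x(\vartheta)$ are $O(e^{-ct})$. Every conclusion therefore transfers to $\theta$. ∎

## Appendix C. Proof of Proposition 3

**(a)** By the initial ordering and (17), $\Lambda_k\succeq c_1I$ for all time at each link between the linear layers, for some $c_1>0$, once $b$ is large. This implies

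$$
W_{k-1}\Pi W_{k-1}^\top\succeq c_1I,\qquad \Pi=I+C\mathbf x_{k-1}\mathbf x_{k-1}^\top .
$$

Since $W_{k-1}\Pi^{1/2}$ is square, $W_{k-1}^\top W_{k-1}\succeq c_1\Pi^{-1}$. If $\mathbf x_{k-1}^\top\mathbf x_{k-1}\succeq cI$, it follows that

$$
\mathbf x_k^\top\mathbf x_k\succeq c_1\,\mathbf x_{k-1}^\top\Pi^{-1}\mathbf x_{k-1}\succeq\frac{c_1c}{1+Cc}\,I .
$$

By induction, $H^\top H$ is uniformly positive definite. The direction $\delta W=\delta Z\,H^+$ gives steerability.

For separation, note that the reduced flow exists for all time, since $\int|\dot\vartheta|^2d\tau\le L(\theta^0)$. It conserves $\Lambda_k$ exactly, so the same bound on $H$ holds for every $C_*\ge0$. Testing with $\delta W=YH^+$ and using (6) gives $g\ge c_2>0$. Then $\dot U=\rho g^2\ge c_2^2/2$ while $U\le0$. So $U$ becomes positive, which means $L<\log2$.

**(b)** For a diagonal $m\times m$ matrix $\Omega$, take $\delta W_0=W_0X\Omega X^+$. By homogeneity, $\delta x_k=\pi_k\mathbf x_k\Omega$ for $k\ge1$, with constants $\pi_k>0$. Section B.1 gives $\|\xi\|=O(t|\Omega|)$. Each column of $Z$ spans the one-dimensional space of centered logits, and has length of order $t$ by (6). Hence every $\delta Z$ is reached with $|\Omega|=O(|\delta Z|/t)$.

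**(c)** For any $m\times m$ matrix $\Omega$, prescribe $\delta x_{N-3}=\mathbf x_{N-3}\Omega$. Pull this back to $\delta x_1$ through the inverse Jacobians, and set $\delta W_0=\delta x_1X^+$. Then $\|\xi\|=O(t|\Omega|)$ and $\delta Z=Z\Omega$.

By Section B.1 and (6), $Z/t$ stays in a compact set of matrices that classify every sample with positive margin. Each such matrix has rank $K-1$. This is clear for $K=2$. For $K=3$, the columns of a rank-one matrix can have strict maxima in at most two different classes. So the smallest nonzero singular value of $Z$ is of order $t$, and $\Omega=Z^+\delta Z$ gives steerability. ∎
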